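# The exact sample-size condition for online stochastic DCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online stochastic DCA minimizes a difference of two convex expectations, using a fresh batch of $n_k$ samples at iteration $k$. Le Thi, Luu and Pham Dinh proved almost sure subsequential convergence to critical points when $\sum_k n_k^{-\alpha}<\infty$, where $\alpha\le 1/2$ is a Rademacher exponent. We show that, under their hypotheses, $\sum_k n_k^{-2/3}<\infty$ suffices whatever $\alpha$ is. More generally, if the samples of the first DC component are $\gamma$-Hölder with $0\le\gamma\le1$, then $\sum_k n_k^{-2/(3-\gamma)}<\infty$ suffices. This condition is exact. For every nondecreasing sequence that violates it, we construct a problem in $\mathbb R^9$ on which the iterates have a noncritical limit point with high probability. We also give an interior variant of the algorithm that needs only $\sum_k n_k^{-1}<\infty$, even for non-Lipschitz samples.

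## 1 Introduction

We study the stochastic DC (Difference of Convex functions) program

$$\min_{w\in S}\ \{F(w)=G(w)-H(w)\},\qquad G(w)=\mathbb E\,g(w,Z),\quad H(w)=\mathbb E\,h(w,Z).\tag{1}$$

Here $S\subset\mathbb R^m$ is compact and convex, and the law of the random vector $Z$ is unknown. The functions $g(\cdot,z)$ and $h(\cdot,z)$ are convex, and both may be nonsmooth.

Stochastic versions of DCA (DC Algorithm, see [7]) follow three main approaches. The first seeks an approximately critical point with a complexity guarantee, using inner stochastic solvers, smoothing, momentum or variance reduction [9, 16, 3, 8, 2]. The second aggregates all past samples and obtains almost sure results [5]. The third, which is our subject, performs one DCA step on a fresh batch and then discards that batch.

This last method is the online stochastic DCA (osDCA) of Le Thi, Luu and Pham Dinh [6]. Their main theorem assumes that the Rademacher averages of $g$ decay like $n^{-\alpha}$ and that $\sum_k n_k^{-\min\{\alpha,1\}}<\infty$. Since $\alpha\le1/2$ unless $g\equiv0$, polynomial batches must grow faster than $k^2$. They leave the improvement of this condition as future work. Ye, Cui and Wang [17] extended the approach to time-varying distributions and dispensed with a measurable subgradient selector, with sample sizes matching those known when a selector is available.

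*Paper's contribution.* We determine the exact growth condition for osDCA. Theorem 1 proves that it is sufficient, and Theorem 3 proves that it is necessary among nondecreasing sequences. For $n_k\asymp k^p$ the comparison is as follows.

| Bounded convex samples $g(\cdot,z)$ | Required in [6] | Required here |
|---|---|---|
| Rademacher exponent $\alpha$ | $p>1/\alpha\ge2$ | $p>3/2$ (exact) |
| $\gamma$-Hölder | $p>2$ | $p>(3-\gamma)/2$ (exact) |
| Lipschitz | $p>2$ | $p>1$ (exact) |
| Finitely many | $p>2$ | $p>1$ |

Criticality of the limit points needs no Rademacher assumption. The gap between $3/2$ and $1$ is caused by the boundary of $S$, and Theorem 2 removes it by slightly shrinking the feasible set of each subproblem.

The descent argument follows the outline of [6]. Chaining and peeling are standard tools [14], and the resulting cube-root scale is familiar from [4]. An error of order $1/n$ is also well known for Lipschitz, strongly convex samples [13], but our samples need have neither property. The main new observation is that bounded convex samples are Lipschitz *in mean* on the set where $G$ is not steep, and that the analysis can be confined to that set.

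The counterexample uses a critical arc on which the objective is not constant, an idea of Whitney [15], and a curve of Assouad's type [1]. Ríos-Zertuche [11] used a loop through such an arc to obtain pathological deterministic subgradient sequences. Here unbiased sampling must drive the iterates up the arc, and we arrange this by a discrete analogue of a Brownian ratchet [10].

## 2 Preliminaries

### 2.1 DC programming and DCA

Convex functions on $S$ are extended by $+\infty$ outside $S$. We write $\partial\varphi$ for the convex subdifferential of $\varphi$, and $\rho(\varphi)$ for the largest $\rho\ge0$ such that $\varphi-\frac\rho2\|\cdot\|^2$ is convex. A point $w$ is *critical* for (1) if $\partial G(w)\cap\partial H(w)\ne\emptyset$. A DCA step from $w$ chooses $t\in\partial H(w)$ and minimizes $G-\langle t,\cdot\rangle$.

### 2.2 Tools from probability theory

Let $\Xi$ be the support of $Z$. With independent uniform signs $\sigma_i$, the Rademacher average of $g$ is

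$$R_n(g,\Xi)=\sup_{z_1,\dots,z_n\in\Xi}\mathbb E\sup_{w\in S}\Big|\frac1n\sum_{i=1}^n\sigma_i\,g(w,z_i)\Big|.$$

We use the maximal form of Bernstein's inequality [14, Lemmas 2.2.9 and 2.2.10]. Suppose that each of $Y_1,\dots,Y_N$ is the centered average of $n$ i.i.d. variables with absolute value at most $b$ and second moment at most $s^2$. Then, for an absolute constant $C$,

$$\Big\|\max_{j\le N}|Y_j|\Big\|_{L^3}\le C\Big(s\sqrt{\frac{\log 2N}{n}}+b\,\frac{\log 2N}{n}\Big).\tag{2}$$

## 3 Online Stochastic DCA for solving (1)

### 3.1 Problem setting

The set $S$ has more than one point. The functions $g,h:S\times\Xi\to\mathbb R$ are Borel, integrable in $z$, and convex and lower semicontinuous in $w$. The functions $G$ and $H$ are lower semicontinuous. Put $\rho_g=\inf_{z\in\Xi}\rho(g(\cdot,z))$ and $\rho_H=\rho(H)$.

**Assumption 1.**

i. $\bar\rho:=\rho_g+\rho_H>0$.

ii. There is a Borel selector $\tau(w,z)\in\partial_w h(w,z)$ on $S\times\Xi$ with $\|\tau(w,z)\|\le\tilde\tau(z)$ and $\sigma^2:=\mathbb E\,\tilde\tau(Z)^2<\infty$.

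**Assumption 2.** There are $L>0$ and $\gamma\in[0,1]$ such that

$$|g(w,z)-g(w',z)|\le L\|w-w'\|^\gamma\qquad\text{for all } w\ne w'\text{ in }S\text{ and all } z\in\Xi .$$

Throughout the paper,

$$\beta=\frac{2}{3-\gamma}\in\Big[\frac23,1\Big].$$

**Remark 1.** Assumption 1 is part of Assumption 1 of [6]. For $\gamma=0$, Assumption 2 only bounds the oscillation of the samples. Since $R_1(g,\Xi)=\sup|g|$, it then follows from the hypothesis $R_n(g,\Xi)\le N_g n^{-\alpha}$ of [6]. Taking all $z_i$ equal and using Khintchine's inequality gives $R_n(g,\Xi)\ge\sup|g|/\sqrt{3n}$. Hence either $\alpha\le1/2$, or $g\equiv0$ and we may take $\gamma=1$. Theorem 1 below therefore contains Theorem 1 of [6].

### 3.2 Sampling estimates for convex functions

Assumption 2 is in force in this subsection. Fix $w_\circ$ in the relative interior $\operatorname{ri}S$. Fix $r_0>0$ such that $S$ contains the closed ball of radius $r_0$ about $w_\circ$ in its affine hull. Put

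$$D=\operatorname{diam}S,\qquad M=LD^\gamma,\qquad v_{[\delta]}=(1-\delta)v+\delta w_\circ .$$

For $K\ge0$, let

$$\mathcal T_K=\{v\in S:\ G(v_{[\delta]})\ge G(v)-K\delta\ \text{ for all }\delta\in[0,1]\}.$$

**Lemma 1.**

(a) *If $v,w\in S$, $\delta\in[0,1]$ and $\|v-w\|\le r_0\delta$, then $g(v_{[\delta]},z)\le g(w,z)+M\delta$ for all $z\in\Xi$.*

(b) *If $u,v\in\mathcal T_K$, then $\mathbb E|g(u,Z)-g(v,Z)|\le 2(K+M)\|u-v\|/r_0$.*

*Proof.* (a) We may assume $\delta>0$. Then $v_{[\delta]}=(1-\delta)w+\delta w'$, where $w'=w_\circ+(1-\delta)(v-w)/\delta\in S$. Use convexity and $g(w',z)\le g(w,z)+M$.

(b) Let $\delta=\|u-v\|/r_0$. If $\delta>1$, the claim holds because its left side is at most $M$. Otherwise, by (a), the variable $g(u,Z)-g(u_{[\delta]},Z)+M\delta$ dominates both $0$ and $g(u,Z)-g(v,Z)$. Its mean is at most $(K+M)\delta$. Thus $\mathbb E(g(u,Z)-g(v,Z))_+\le(K+M)\delta$. Exchange $u$ and $v$ and add. ∎

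For $\Lambda>0$, consider the Pasch–Hausdorff envelope

$$\hat G(w)=\min_{v\in S}\{G(v)+\Lambda\|w-v\|\}.\tag{3}$$

It is $\Lambda$-Lipschitz and satisfies $\hat G\le G$. By the triangle inequality, every minimizer $u$ in (3) satisfies $\hat G(u)=G(u)$.

**Lemma 2.** *Let $\bar G=\frac1n\sum_{i=1}^n g(\cdot,Z_i)$, where the $Z_i$ are independent copies of $Z$. Let $a\in(0,1]$, and let $u\in S$ satisfy $\hat G(u)=G(u)$. Then*

$$\mathcal E=\sup_{w\in S}\big\{\hat G(w)-G(u)-\bar G(w)+\bar G(u)-a\|w-u\|^2\big\}$$

*is nonnegative and satisfies $\mathbb E\,\mathcal E\le Ca^{-1}n^{-\beta}$, where $C$ depends only on $S,L,\gamma,\Lambda$.*

*Proof.* Let $Q(w)$ denote the expression in braces, so that $Q(u)=0$. Set $K=M+2\Lambda D+4D^2$. Then $u\in\mathcal T_K$, because $G(u_{[\delta]})\ge\hat G(u_{[\delta]})\ge G(u)-\Lambda D\delta$. Note also that $\hat G-a\|\cdot-u\|^2$ is $(\Lambda+2D)$-Lipschitz on $S$.

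*1. Discretization.* Take an $(r_0/n)$-net of $S$ with at most $(Cn)^m$ points, and let $\mathcal N$ be its image under $v\mapsto v_{[1/n]}$. By Lemma 1(a), each $w\in S$ admits $v\in\mathcal N$ with $\|v-w\|\le(r_0+D)/n$ and $\bar G(v)\le\bar G(w)+M/n$. Hence

$$\mathcal E\le\max_{\mathcal N}Q+C/n .$$

Finer and finer nets show in the same way that $\mathcal E$ is a supremum over a fixed countable set. It is therefore jointly measurable in $u$ and the samples.

*2. Reduction to $\mathcal T_K$.* For $v\in\mathcal N$, let $\delta_v$ minimize $G(v_{[\delta]})+K\delta$ over $[0,1]$, and put $v^\flat=v_{[\delta_v]}$. Since $(v^\flat)_{[\epsilon]}=v_{[\delta_v+\epsilon(1-\delta_v)]}$, we have $v^\flat\in\mathcal T_K$. The function

$$\xi_v(z)=g(v,z)-g(v^\flat,z)+M\delta_v$$

takes values in $[0,2M]$, and its mean is at least $(K+M)\delta_v$. Define

$$\zeta=\max_{v\in\mathcal N}\Big(\frac12\mathbb E\,\xi_v(Z)-\frac1n\sum_i\xi_v(Z_i)\Big)_+ .$$

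Then

$$\bar G(v)-\bar G(v^\flat)\ge\tfrac12(K-M)\delta_v-\zeta\ge(\Lambda+2D)\|v-v^\flat\|-\zeta ,$$

so $Q(v)\le Q(v^\flat)+\zeta$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\,e^{-\xi_v(Z)/(2M)}\le e^{-\mathbb E\xi_v(Z)/(4M)}$. Independence gives $\mathbb E\,e^{n\zeta/(2M)}\le1+|\mathcal N|$, and Jensen's inequality gives $\mathbb E\zeta\le C\log(2n)/n$. For $\gamma<1$, this is at most $Cn^{-\beta}$. For $\gamma=1$, we have $G(v_{[\delta]})\ge G(v)-M\delta$, so every $\delta_v$ vanishes and $\zeta=0$.

Put $T=\{u\}\cup\{v^\flat:v\in\mathcal N\}$, a deterministic subset of $\mathcal T_K$, and let $X=G-\bar G$. As $\hat G\le G$, it remains to bound the expectation of

$$\max_{v\in T}\{X(v)-X(u)-a\|v-u\|^2\}.\tag{4}$$

*3. Chaining.* Suppose that $v,v'\in T$ and $\|v-v'\|\le d$. Then $|g(v,Z)-g(v',Z)|\le Ld^\gamma$. By Lemma 1(b), the second moment of this difference is at most $Cd^{1+\gamma}$.

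Fix $R\ge n^{-\beta/2}$ and put $J=\lceil\log_2 2n\rceil$. Define

$$T_J=\{v\in T:\|v-u\|\le R\},\qquad Y(R)=\max_{v\in T_J}|X(v)-X(u)| .$$

Let $T_0=\{u\}$. For $0<j<J$, let $T_j$ be a maximal $2^{-j}R$-separated subset of $T_J$. For $1\le j\le J$, we have $\log(2|T_j|)\le Cj$, and each point of $T_j$ lies within $2^{1-j}R$ of a point of $T_{j-1}$. Applying (2) to these links gives

$$\|Y(R)\|_{L^3}\le C\sum_{j=1}^J\Big((2^{-j}R)^{\frac{1+\gamma}2}\sqrt{\frac jn}+(2^{-j}R)^\gamma\,\frac jn\Big)\le C R^{\frac{1+\gamma}2}n^{-1/2}.\tag{5}$$

To check the last inequality when $\gamma>0$, note that the second terms sum to at most $CR^\gamma/n$ and that $R^{1-\gamma}\ge1/n$. When $\gamma=0$, they sum to at most $J^2/n\le Cn^{-2/3}\le CR^{1/2}n^{-1/2}$.

*4. Peeling.* Let $\eta=(a^2n)^{-\beta/2}\ge n^{-\beta/2}$, so that $\eta^{(1+\gamma)/2}n^{-1/2}=a\eta^2$. By (5), $\|Y(2^i\eta)\|_{L^3}\le C2^ia\eta^2$ for $i\ge0$. Split $T$ into dyadic shells about $u$ and use $(y-b)_+\le y^3/b^2$ for $y\ge0$, $b>0$. The expectation of (4) is then at most

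$$\mathbb E\,Y(\eta)+\sum_{i\ge1}\frac{\mathbb E\,Y(2^i\eta)^3}{(4^{i-1}a\eta^2)^2}\le Ca\eta^2=Ca^{1-2\beta}n^{-\beta}\le Ca^{-1}n^{-\beta}.\qquad∎$$

### 3.3 Online Stochastic DCA schemes

The first scheme is that of [6], unchanged. The sample sizes are deterministic, and all minimizers are chosen measurably.

> **Algorithm 1 (osDCA).** Choose $w^0\in S$. For $k=0,1,\dots$:
>
> 1. Draw independent copies $Z_{k,1},\dots,Z_{k,n_k}$ of $Z$, independently of the past.
> 2. Form $t^k=\frac1{n_k}\sum_i\tau(w^k,Z_{k,i})$ and $G_k=\frac1{n_k}\sum_i g(\cdot,Z_{k,i})$.
> 3. Take $w^{k+1}\in\arg\min_{w\in S}\{G_k(w)-\langle t^k,w\rangle\}$.

Let $\mathcal P_k$ denote the history before batch $k$ is drawn. We consider the three conclusions of [6, Theorem 1]:

- **(C1)** $F(w^k)$ converges.
- **(C2)** $\sum_k\|w^{k+1}-w^k\|^2<\infty$.
- **(C3)** Every limit point of $\{w^k\}$ is critical.

Under our assumptions $F$ is bounded on $S$, so the limit in (C1) is automatically integrable.

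**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*

$$\sum_k n_k^{-2/(3-\gamma)}<\infty.\tag{6}$$

*Then Algorithm 1 satisfies (C2) and (C3) almost surely. It also satisfies (C1) almost surely if $G$ is continuous on $S$, which is automatic for $\gamma>0$, or if $R_n(g,\Xi)\to0$.*

*Proof.* *1. Descent and (C2).* Let $\nu(w)=\mathbb E\,\tau(w,Z)\in\partial H(w)$. Since $\|\nu\|\le\sigma$, the function $H$ is $\sigma$-Lipschitz on $S$. The error $\varepsilon^k=t^k-\nu(w^k)$ satisfies $\mathbb E\|\varepsilon^k\|^2\le\sigma^2/n_k$.

Take $\Lambda=\sigma+\rho_HD+1$ and $a=\min\{1,\bar\rho/8\}$. Let $u^k$ be a $\mathcal P_k$-measurable minimizer in (3) for $w=w^k$, and put

$$b_k=\|w^k-u^k\|,\qquad d_k=\|w^{k+1}-u^k\| .$$

Let $\mathcal E_k$ be the variable of Lemma 2 with $u=u^k$ and $\bar G=G_k$. Conditioning on $\mathcal P_k$ gives $\mathbb E\,\mathcal E_k\le Cn_k^{-\beta}$.

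Since $\hat G(w^k)=G(u^k)+\Lambda b_k$, the definition of $\mathcal E_k$ yields

$$\hat G(w^{k+1})-\hat G(w^k)\le G_k(w^{k+1})-G_k(u^k)+ad_k^2+\mathcal E_k-\Lambda b_k .$$

The optimality of $w^{k+1}$ gives

$$G_k(w^{k+1})-G_k(u^k)\le\langle t^k,w^{k+1}-u^k\rangle-\tfrac{\rho_g}2d_k^2.\tag{7}$$

The subgradient inequality for $H$, together with $\|w^{k+1}-w^k\|^2\ge d_k^2-2Db_k$, gives

$$H(w^{k+1})-H(w^k)\ge\langle\nu(w^k),w^{k+1}-u^k\rangle+\tfrac{\rho_H}2d_k^2-(\sigma+\rho_HD)b_k .$$

Put $V=\hat G-H$. Combining these three inequalities with $\|\varepsilon^k\|d_k\le\frac{\bar\rho}8d_k^2+\frac2{\bar\rho}\|\varepsilon^k\|^2$, we obtain

$$V(w^{k+1})-V(w^k)+\frac{\bar\rho}4d_k^2+b_k\le\frac2{\bar\rho}\|\varepsilon^k\|^2+\mathcal E_k.\tag{8}$$

The right sides are nonnegative. By (6) and $\beta\le1$, their expectations are summable, so they are summable almost surely. Since $V$ is bounded, it follows that almost surely $V(w^k)$ converges, $\varepsilon^k\to0$ and $\sum_k(d_k^2+b_k)<\infty$. The bound $\|w^{k+1}-w^k\|^2\le2d_k^2+2Db_k$ proves (C2).

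*2. Proof of (C3).* Subtracting $g(w_\circ,z)$ from $g(w,z)$ changes neither the iterates nor $\partial G$. In this part we may thus assume $|g|\le M$. Chebyshev's inequality and the Borel–Cantelli lemma show that almost surely $G_k\to G$ on a countable dense subset of $\operatorname{ri}S$. By convexity, convergence then holds on all of $\operatorname{ri}S$ [12, Theorem 10.8]. Fix an outcome for which this and the conclusions of part 1 hold.

Let $w^k\to w^*$ along a subsequence. Passing to a further subsequence, we have $\nu(w^k)\to\nu^*\in\partial H(w^*)$. Along it, $t^k\to\nu^*$ and $w^{k+1}\to w^*$. Fix $v\in\operatorname{ri}S$ and $\delta\in(0,1)$. For large $k$ in the subsequence, optimality and Lemma 1(a) give

$$G_k(v)-\langle t^k,v-w^{k+1}\rangle\ge G_k(w^{k+1})\ge G_k(w^*_{[\delta]})-M\delta .$$

Let $k\to\infty$ and then $\delta\to0$. By lower semicontinuity,

$$G(v)\ge G(w^*)+\langle\nu^*,v-w^*\rangle .$$

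For general $v\in S$, apply this to $v_{[\delta]}$, use $G(v_{[\delta]})\le G(v)+M\delta$, and let $\delta\to0$. Hence $\nu^*\in\partial G(w^*)\cap\partial H(w^*)$.

*3. Proof of (C1).* As $V(w^k)$ converges, it suffices to show that $G(w^k)-\hat G(w^k)\to0$. If $G$ is continuous on $S$, this follows from $0\le G(w^k)-\hat G(w^k)\le G(w^k)-G(u^k)$ and $b_k\to0$.

Suppose instead that $R_n(g,\Xi)\to0$. Then $g$ is bounded by Remark 1, and symmetrization gives $\mathbb E\sup_S|G_k-G|\le2R_{n_k}(g,\Xi)\to0$. By McDiarmid's inequality, this supremum exceeds its mean by $\epsilon$ with probability at most $e^{-c\epsilon^2n_k}$, which is summable. So $\sup_S|G_k-G|\to0$ almost surely. Now (7) gives

$$\hat G(w^{k+1})\le G(w^{k+1})\le G(u^k)+o(1)\le\hat G(w^k)+o(1)=\hat G(w^{k+1})+o(1).\qquad∎$$

**Remark 2.** (i) If $t^k$ is computed from a separate batch of size $\tilde n_k$, the same proof applies under (6) and $\sum_k\tilde n_k^{-1}<\infty$. Taking $h=H$ covers the scheme with exact subgradients, so Theorem 3 of [6] is improved as well.

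(ii) If $\Xi$ is finite, then $\sum_kn_k^{-1}<\infty$ suffices even for $\gamma=0$. Indeed, Lemma 1(b) then makes every $g(\cdot,z)$ Lipschitz on $\mathcal T_K$, so parts 3 and 4 of the proof of Lemma 2 apply with $\gamma=1$. In part 2, the variable $\zeta\le M$ vanishes unless some atom has empirical frequency below half its probability. That event has probability exponentially small in $n$. Lemma 2 thus holds with $\beta=1$ and a constant that also depends on the law of $Z$.

The second scheme approaches the boundary of $S$ gradually.

> **Algorithm 2 (interior osDCA).** Choose a sequence $\delta_k\in(0,1/2]$ decreasing to $0$, and put $S_k=(1-\delta_k)S+\delta_kw_\circ$. Run Algorithm 1 from $w^0\in S_0$, minimizing over $S_k$ in step 3.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\gamma=0$. If $\sum_k(n_k\delta_k^2)^{-1}<\infty$, then Algorithm 2 satisfies (C1), (C2) and (C3) for problem (1) almost surely. Whenever $\sum_kn_k^{-1}<\infty$, such a sequence $\{\delta_k\}$ can be chosen from $\{n_k\}$ alone.*

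*Proof.* The sets $S_k$ increase, so $w^k\in S_k$. Every point of $S_k$ is the center of a relative ball of radius $r_0\delta_k$ contained in $S$. By convexity, $g(\cdot,z)$ is $M/(r_0\delta_k)$-Lipschitz on $S_k$. Hence $v\mapsto\delta_k\,g(v_{[\delta_k]},z)$ is $M/r_0$-Lipschitz on $S$.

Apply Lemma 2 to this function, with $\gamma=1$, $L=\Lambda=M/r_0$, and $a\delta_k/4$ in place of $a=\min\{1,\bar\rho/8\}$. The envelope then coincides with the expectation everywhere. Dividing by $\delta_k$ and using $(1-\delta_k)^2\ge1/4$, we get

$$\mathbb E\sup_{w\in S_k}\big\{(G-G_k)(w)-(G-G_k)(w^k)-a\|w-w^k\|^2\big\}\le\frac{C}{n_k\delta_k^2}.$$

Take this supremum as $\mathcal E_k$. The derivation of (8) then applies with $u^k=w^k$, $b_k=0$ and $V=F$, which proves (C1) and (C2). The proof of (C3) is unchanged, because each $v\in\operatorname{ri}S$ lies in $S_k$ for large $k$.

Finally, put $\Sigma_k=\sum_{l\ge k}n_l^{-1}$ and $\delta_k=\frac12(\Sigma_k/\Sigma_0)^{1/4}$. The required series converges, since $n_k^{-1}\Sigma_k^{-1/2}\le2(\Sigma_k^{1/2}-\Sigma_{k+1}^{1/2})$. ∎

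## 4 Necessity of the sample-size condition

### 4.1 A fractal arc

**Lemma 3.** *There are a curve $\Gamma:[0,1]\to\mathbb R^4\times\{0\}\subset\mathbb R^5$, a point $q\in\mathbb R^5$ with $q_5>0$, and an integer $A\ge2$ such that*

$$|s-s'|\le\|\Gamma(s)-\Gamma(s')\|^2\le(A-1)|s-s'|,\qquad\|q-\Gamma(0)\|^2=\|q-\Gamma(1)\|^2=\tfrac13 .$$

*Proof.* Define $\Gamma_0:[0,1/2]\to\mathbb C^2=\mathbb R^4$ by

$$\Gamma_0(s)=\Big(\sum_{l\ge0\text{ even}}4^{-l}e^{2\pi\mathrm i16^ls},\ \sum_{l\ge0\text{ odd}}4^{-l}e^{2\pi\mathrm i16^ls}\Big).$$

For $s\ne s'$, choose $l\ge0$ with $\omega=16^l|s-s'|\in(1/32,1/2]$. The increment of term $l$ has modulus $2\cdot4^{-l}\sin\pi\omega$. The increments of terms $l+j$ and $l-j$ are at most $2\cdot4^{-l-j}$ and $2\pi\omega\,4^{-l-j}$, respectively. The coordinate containing term $l$ involves only even $j$. Therefore

$$4^{-l}\Big(2\sin\pi\omega-\frac{2+2\pi\omega}{15}\Big)\le\|\Gamma_0(s)-\Gamma_0(s')\|\le C4^{-l}.$$

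The bracket is concave in $\omega$ and exceeds $0.04$ at both endpoints. So the ratio $\|\Gamma_0(s)-\Gamma_0(s')\|^2/|s-s'|$ is bounded and has a positive infimum $\mu_0$.

Pick $s_0<s_1$ for which the ratio is below $4\mu_0/3$, and set

$$\Gamma(s)=\big(\Gamma_0(s_0+s(s_1-s_0)),\,0\big)\big/\sqrt{\mu_0(s_1-s_0)} .$$

The required bounds on $\Gamma$ hold, and $\|\Gamma(1)-\Gamma(0)\|^2<4/3$. We obtain $q$ by lifting the midpoint of $\Gamma(0)$ and $\Gamma(1)$ in the fifth coordinate. ∎

On the compact set $\mathcal X=\Gamma([0,1])\cup\{q\}$, define

$$f(\Gamma(s))=\tfrac34s,\qquad f(q)=\tfrac38,\qquad c(x,x')=\|x-x'\|^2+f(x')-f(x).$$

Then

$$\tfrac14|s-s'|\le c(\Gamma(s),\Gamma(s'))\le A|s-s'|,\qquad c(\Gamma(1),q)=c(q,\Gamma(0))=-\tfrac1{24}.\tag{9}$$

In the construction below, sampling noise pushes the iterates up the arc, and they repeatedly fall back through $q$.

### 4.2 The counterexample

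**Theorem 3.** *Let $\gamma\in[0,1]$ and $\epsilon\in(0,1)$. Let $\{n_k\}$ be a nondecreasing sequence of positive integers with $\sum_kn_k^{-2/(3-\gamma)}=\infty$. Then there are an instance of (1) in $\mathbb R^9$ and a starting point such that:*

1. *Assumptions 1 and 2 hold, $h$ is deterministic, $G$ is continuous on $S$, and $R_n(g,\Xi)=O(n^{-1/2})$.*
2. *With probability at least $1-\epsilon$, Algorithm 1 violates each of (C1), (C2) and (C3).*

*Proof.* Suppose first that $n_k$ is eventually constant. Take $S=[0,1]$, embedded in $\mathbb R^9$, with $Z$ uniform on $[0,1]$, $g(w,z)=w^2-2zw$ and $h=0$. The iterates are eventually i.i.d. with support $[0,1]$, so all three conclusions fail almost surely.

From now on $n_k\to\infty$. We use a sufficiently large integer $j_0$. The constants in $O(\cdot)$ do not depend on $j_0$.

*1. Stages.* For $j\ge0$, the sets $\{k:4^{-j}\le n_k^{-\beta/2}<4^{1-j}\}$ are consecutive finite intervals of integers. Keep those with $j>j_0$ that have at least $j$ elements. The others contribute a finite amount to $\sum_kn_k^{-\beta}$. Call the retained intervals $W_1,W_2,\dots$, and let $\ell_r$ be the value of $4^{-j}$ belonging to $W_r$. Then

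$$\sum_r|W_r|\ell_r^2=\infty,\qquad|W_r|\ge j_0+r,\qquad\ell_r\le4^{-j_0-r},\tag{10}$$

$$\tfrac1{64}\,\ell_r^{\gamma-3}\le n_k\le\ell_r^{\gamma-3}\qquad(k\in W_r).\tag{11}$$

Let $\Delta_r=\ell_r^2/(16A)$. Starting from $s_1^-=0$, define

$$s_r^+=\min\big\{1,\ s_r^-+\tfrac14,\ s_r^-+\lceil10^{-4}|W_r|\rceil\Delta_r\big\},\qquad s_{r+1}^-=\begin{cases}s_r^+&\text{if }s_r^+<1,\\0&\text{if }s_r^+=1.\end{cases}$$

The numbers $1/4,\Delta_1,\dots,\Delta_r$ are integer multiples of $\Delta_r$. Thus $N_r=(s_r^+-s_r^-)/\Delta_r$ is a positive integer, at most $\lceil10^{-4}|W_r|\rceil$. By (10), $s_r^+=1$ infinitely often. In particular, each $s\in[0,1]$ lies in infinitely many intervals $[s_r^-,s_r^+]$.

*2. The first DC component.* Let $P=12A$. Let $U_i$, $i\in\mathbb Z$, run periodically through the vertices of a regular $P$-gon of side $1$ centered at $0\in\mathbb R^2$. Distinct nonadjacent vertices have squared distance at least $3$.

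Write $w=(x,u,y)\in\mathbb R^5\times\mathbb R^2\times\mathbb R^2$. Set $S=\mathbb B\times\mathbb D$, where $\mathbb D$ is the closed unit disc and $\mathbb B\subset\mathbb R^7$ is a closed ball containing $\mathcal X\times\operatorname{conv}\{U_i\}$ in its interior. Define

$$e_r=(\cos2^{-r},\sin2^{-r}),\qquad\lambda_r(y)=\langle e_r,y\rangle-1+\ell_r,\qquad z_r=\tfrac12\ell_r^{1-\gamma}.$$

The cap $\{y\in\mathbb D:\lambda_r(y)\ge0\}$ lies within $\sqrt{2\ell_r}$ of $e_r$. By (10), these caps are pairwise disjoint. Let $Z$ be uniform on $[0,1]$, and put

$$g(w,z)=\|w\|^2+\sum_rz_r^{-1}\,\mathbf 1_{\{z\le z_r\}}\,\lambda_r(y)_+ .$$

This function is lower semicontinuous and convex in $w$, with $\rho_g\ge2$. Its $r$th summand takes values in $[0,2\ell_r^\gamma]$ and is $2\ell_r^{\gamma-1}$-Lipschitz, so it is $\gamma$-Hölder with constant $2$. Since the caps are disjoint, the sum equals the supremum of its terms, and Assumption 2 follows. For the same reason, $G(w)=\|w\|^2+\sum_r\lambda_r(y)_+$ is Lipschitz.

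For fixed $w$, the function $g(w,\cdot)-\|w\|^2$ is a multiple, at most $2$, of the indicator of an initial segment of $[0,1]$. Ordering the sample points and applying Doob's inequality to the partial sums of the signs gives $R_n(g,\Xi)\le(\max_S\|w\|^2+4)/\sqrt n$.

*3. The second DC component.* A *state* is a pair $(r,i)$ with $r\ge1$ and $-1\le i\le2N_r$. We call $r$ its *stage*. Put

$$x_{r,-1}=q,\qquad x_{r,i}=\Gamma(s_r^-+\lfloor i/2\rfloor\Delta_r)\quad(i\ge0).$$

Let $\theta_{r,i}=1-\ell_r$ if $i\equiv1,2\pmod4$, and $\theta_{r,i}=1$ otherwise. We call this number the *color* of the state. Set $w_{r,i}=(x_{r,i},\frac12\ell_rU_i,\theta_{r,i}e_r)$, and define the *cost*

$$\Psi_{r,i}(w)=\|w-w_{r,i}\|^2+f(x_{r,i})+\tfrac23\,4^{-r}+\tfrac38\ell_r^2\,\mathbf 1_{\{i\text{ odd}\}}-\lambda_r(y).$$

Let

$$h(w,z)=H(w)=\sup_{r,i}\{\|w\|^2-\Psi_{r,i}(w)\}.$$

The functions in braces are affine, with uniformly bounded coefficients and with gradients $2w_{r,i}+(0,0,e_r)$.

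Where the supremum is attained, *select* the first state of least cost and let $\tau$ be its gradient. Elsewhere, let $\tau$ be the least-norm subgradient of the supremum, regarded as a finite convex function on $\mathbb R^9$. This selector is bounded and Borel, so assertion 1 holds. We start at $w^0=w_{1,0}$.

*4. One iteration.* Suppose that $(r,i)$ is selected at $w^k$. Let $\pi_{r'}=\#\{l:Z_{k,l}\le z_{r'}\}/(n_kz_{r'})$. Up to a constant, the objective of the subproblem is

$$\|w-w_{r,i}\|^2+\sum_{r'}\pi_{r'}\lambda_{r'}(y)_+-\lambda_r(y).$$

Drop the nonnegative terms with $r'\ne r$. The minimizer of what remains has $y=\mu e_r$ for some $\mu$, and the objective is decreasing in $\mu$ for $\mu\le1-\ell_r$. The minimizer therefore lies over the $r$th cap, where the dropped terms vanish. Consequently

$$w^{k+1}=\big(x_{r,i},\tfrac12\ell_rU_i,\mu e_r\big),\qquad\mu=\operatorname{Proj}_{[1-\ell_r,\,1]}\Big(\theta_{r,i}+\frac{1-\pi_r}2\Big).\tag{12}$$

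Call any point of this form, with $\mu\in[1-\ell_r,1]$, an *output* of $(r,i)$. The point $w^0$ is an output of $(1,0)$.

If $k\in W_r$, then (11) gives $\ell_r^{-2}/128\le n_kz_r\le\ell_r^{-2}/2$. So $\pi_r$ has mean $1$ and variance at least $\ell_r^2$. A standard normal variable exceeds $2$ with probability greater than $0.022$, and the Berry–Esseen error for $\pi_r$ is $O(\ell_r)$. Thus each of the events $\pi_r\le1-2\ell_r$ and $\pi_r\ge1+2\ell_r$ has probability at least $1/50$. By (12),

$$\mathbb P(\mu=1\mid\mathcal P_k)\ge\tfrac1{50},\qquad\mathbb P(\mu=1-\ell_r\mid\mathcal P_k)\ge\tfrac1{50}.\tag{13}$$

*5. Moves between stages.* Let $w=(x,u,\mu e_r)$ be any output of $(r,i)$. We claim that some state $(r',i')$ is selected at $w$, and that it obeys the following rules.

- (a) $r'\ge r$ and $(r',i')\ne(r,-1)$.
- (b) If $i,i'\ge0$, then $r'\le r+1$. If in addition $s_r^+=1$, then $r'=r$.
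- (c) If $i=2N_r$, then $r'>r$.
- (d) If $i=-1$ and $r$ is large, then $i'\ge0$.

Expanding the squares gives, for every state $(r',i')$,

$$\Psi_{r',i'}(w)=B+c(x,x_{r',i'})+\Phi(r')+O(\ell_{r'}),\tag{14}$$

where $B$ does not depend on $(r',i')$ and

$$\Phi(r')=3\mu\big(1-\cos(2^{-r}-2^{-r'})\big)+\tfrac23(4^{-r'}-4^{-r}).$$

For $|\vartheta|\le1/2$ we have $\frac43\vartheta^2\le3\mu(1-\cos\vartheta)\le\frac32\vartheta^2$. With $\xi=2^{r-r'}$, this gives

$$\tfrac23(1-\xi)(1-3\xi)\le4^r\Phi(r')\le\tfrac32(1-\xi)^2-\tfrac23(1-\xi^2).$$

Hence $\Phi(r)=0$, and

$$\begin{aligned}&-\tfrac16\le4^r\Phi(r+1)\le-\tfrac18,\\ &\tfrac18\le4^r\Phi(r')\le\tfrac56&&(r+2\le r'\le\infty),\\ &\Phi(r')\ge\Phi(\infty)+\tfrac58\,4^{-r'}&&(r'<r).\end{aligned}\tag{15}$$

By (10), these gaps dominate the corresponding errors in (14) when $j_0$ is large.

Let $\Psi_\infty=B+\min_{\mathcal X}c(x,\cdot)+\Phi(\infty)$. By part 1, infinitely many stages $r'$ contain a state with $c(x,x_{r',i'})\le\min_{\mathcal X}c(x,\cdot)+O(\ell_{r'})$. Moreover, as $r'\to\infty$,

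$$2^{r'}\big(\Phi(\infty)-\Phi(r')\big)\to3\mu\sin2^{-r}>0,\qquad2^{r'}\ell_{r'}\to0 .$$

So some state costs less than $\Psi_\infty$. On the other hand, the lower limit of the costs as $r'\to\infty$ is at least $\Psi_\infty$. Since each stage is finite, the least cost is attained, and it is below $\Psi_\infty$.

By (15), states with $r'<r$ cost more than $\Psi_\infty$, and $(r+1,-1)$ is cheaper than $(r,-1)$. This proves (a).

For (b), compare with $(r,i)$, whose cost is $B+O(\ell_r)$. By (9) and (15), states with $i'\ge0$ and $r'\ge r+2$ cost more. If $s_r^+=1$, the curve parameters of stages $r$ and $r+1$ differ by at least $1/2$. States $(r+1,i')$ with $i'\ge0$ then cost at least $B+\frac18-\frac1{24}-O(\ell_r)$, so they are excluded too.

For (c), all states $(r,i')$ with $i'\ge0$ cost at least $B-O(\ell_r)$. A cheaper state is $(r+1,0)$ if $s_r^+<1$, and $(r+1,-1)$ if $s_r^+=1$.

For (d), (9) gives $\Psi_\infty\le B-\frac1{24}+4^{-r}$. States $(r',-1)$ with $r'\ge r$ cost at least $B-O(4^{-r})$, so they are not selected.

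By induction, every iterate is an output of some state, and the stage never decreases.

*6. Moves within a stage.* Let $w$ be an output of $(r,i)$ with $0\le i<2N_r$, and put $p=\lfloor i/2\rfloor$. Suppose that the state $(r,i')$ selected at $w$ has the same stage, so that $i'\ge0$ by (a). We claim that

$$i'\ge2p,\qquad\text{and}\qquad i'>i\ \text{ if }\ \mu=\theta_{r,2p+1}.\tag{16}$$

For $j\ge0$, up to a term independent of $j$, the scaled cost $4\ell_r^{-2}\Psi_{r,j}(w)$ equals $\kappa(j)+4\ell_r^{-2}(\mu-\theta_{r,j})^2$, where

$$\kappa(j)=\|U_i-U_j\|^2+\tfrac32\mathbf 1_{\{j\text{ odd}\}}+4\ell_r^{-2}c(x_{r,i},x_{r,j}).$$

By (9), the last term of $\kappa(j)$ lies between $|p-\lfloor j/2\rfloor|/(16A)$ and $|p-\lfloor j/2\rfloor|/4$. States of the same color are compared by $\kappa$ alone. The indices $2p-1,2p$ have one color and $2p+1,2p+2$ have the other. Colors are preserved by congruence modulo $P$.

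Let $0\le j<2p$. All congruences below are modulo $P$.

*Case $i=2p$.* Here $\kappa(2p)=0$ and $\kappa(2p+1)=5/2$. If $j$ has the color of $2p$, then $\kappa(j)>0$. Otherwise $j\not\equiv i,i-1$, so $\kappa(j)>5/2$.

*Case $i=2p+1$.* Here $\kappa(2p)=1$, $\kappa(2p+1)=3/2$ and $\kappa(2p+2)\le5/4$. If $j$ has the color of $2p$, then $j\not\equiv i$, so $\kappa(j)>1$. Otherwise $j\not\equiv i-1$, and $\kappa(j)\ge3/2$ unless $j\equiv i+1$. In that remaining case $p-j/2\ge P/2-1>4A$, so $\kappa(j)>5/4$.

In both cases $j$ loses to a state of its own color, which proves $i'\ge2p$. If $\mu=\theta_{r,2p+1}$, the color of $2p$ incurs an extra scaled cost of $4$, while the other color incurs none. The values above then show that $i+1$ is strictly cheaper than each index in $\{2p,i\}$. This proves (16).

*7. The stage tends to infinity.* Consider an iteration $k\in W_r$. If the state selected at $w^k$ is $(r,i)$ with $0\le i<2N_r$, call the iteration *favorable* when $\mu=\theta_{r,2\lfloor i/2\rfloor+1}$ in (12). In all other cases, call it favorable regardless of the batch. By (13), each iteration in $W_r$ is favorable with conditional probability at least $1/50$.

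While the stage equals $r$, the integer $\lfloor i/2\rfloor\in[-1,N_r]$ never decreases. By (a), (c) and (16), two consecutive favorable iterations increase either this integer or the stage.

Form $\lfloor|W_r|/2\rfloor$ disjoint pairs of consecutive iterations in $W_r$. The number of pairs with both members favorable stochastically dominates a binomial variable with success probability $4\cdot10^{-4}$. Since $N_r+2\le10^{-4}|W_r|+3$, Hoeffding's inequality shows that there are at least $N_r+2$ such pairs, except with probability at most $e^{-c_0|W_r|}$. Here $c_0>0$ is an absolute constant.

Choose $j_0$ so large that $\sum_re^{-c_0(j_0+r)}\le\epsilon$. With probability at least $1-\epsilon$, none of these exceptional events occurs. By induction on $r$, the stage then exceeds $r$ at the end of $W_r$. We work on this event from now on.

*8. Failure of the three conclusions.* States with $i=-1$ are selected infinitely often. Otherwise, by (b), the stage would eventually rise only by unit steps, reach an $r$ with $s_r^+=1$, and remain there.

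Consider the subsequence of iterates $w^k$ that are outputs of these states. It converges to

$$w^*=\big(q,\,0,\,(1,0)\big).$$

By (d), for large $k$ in this subsequence, the first block $x^{k+1}$ of the next iterate lies on the curve. Hence $\|w^{k+1}-w^k\|\ge q_5$, and (C2) fails.

Since $F(w)=\inf_{r,i}\Psi_{r,i}(w)+\sum_r\lambda_r(y)_+$, along this subsequence we also have

$$F(w^k)=\|q-x^{k+1}\|^2+f(x^{k+1})+o(1),\qquad F(w^{k+1})\le f(x^{k+1})+o(1).$$

So (C1) fails.

Finally, $\Psi_{r,-1}(w^*)\ge3/8$ for every $r$. In contrast, $\Psi_{r,0}(w^*)\to1/3$ along the stages with $s_r^-=0$. The costs are uniformly Lipschitz on $S$, so near $w^*$ the function $H$ is the supremum over states with $i\ge0$ alone. The corresponding affine functions do not depend on $x_5$.

The line through $w^*$ in the $x_5$ direction stays in $S$ near $w^*$. Along it, $H$ is locally constant, while $G$ has derivative $2q_5\ne0$ at $w^*$. Therefore $\partial G(w^*)\cap\partial H(w^*)=\emptyset$, and (C3) fails. ∎

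**Remark 3.** Fix $\gamma\in[0,1]$, $m\ge9$ and a nondecreasing sequence $\{n_k\}$. By Theorems 1 and 3, Algorithm 1 satisfies (C3) almost surely on all problems in $\mathbb R^m$ obeying Assumptions 1 and 2 if and only if (6) holds. The counterexamples also satisfy the structural hypotheses of [6], with $\alpha=1/2$. For the class considered there, with any $\alpha\in(0,1/2]$, the exact condition is thus $\sum_kn_k^{-2/3}<\infty$.

## 5 Application: the Expected PCA

Let $\|Z\|=1$ and let $S$ be the unit ball. To maximize $\mathbb E\langle w,Z\rangle^2$ over $S$, the scheme osDCA-2 of [6], with its parameter set to $1$, uses

$$g(w,z)=\tfrac12\|w\|^2-\tfrac12\langle w,z\rangle^2,\qquad h(w,z)=\tfrac12\|w\|^2+\tfrac12\langle w,z\rangle^2 .$$

The samples $g(\cdot,z)$ are $1$-Lipschitz and convex, though not strongly convex, and $\rho_H\ge1$. Theorem 1 applies with $\gamma=1$. It gives (C1)–(C3) almost surely for $n_k\asymp k^p$ with any $p>1$, and also for $n_k\asymp k\log^2k$.

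The analysis in [6] requires $p>2$, and the experiments there use $p=3$. A stream of $N$ observations then supports $o(N^{1/3})$ updates. With $n_k\asymp k\log^2k$, it supports on the order of $\sqrt N/\log N$ updates under the same convergence guarantee.

## 6 Conclusion

The batch growth that osDCA needs is governed by the Hölder exponent of the samples of its first component. The condition $\sum_kn_k^{-2/(3-\gamma)}<\infty$ is sufficient in every dimension. For nondecreasing sequences in dimension at least nine, it is also necessary in the worst case. An interior variant attains the Lipschitz condition $\sum_kn_k^{-1}<\infty$ for all samples of uniformly bounded oscillation. The constants in our estimates depend on the dimension, and we have not determined the smallest dimension in which necessity holds.

## References

[1] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

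[2] E. M. Chayti and M. Jaggi. Stochastic difference-of-convex optimization with momentum. arXiv:2510.17503.

[3] Q. Hu, Q. Qi, Z. Lu and T. Yang. Single-loop stochastic algorithms for difference of max-structured weakly convex functions. *NeurIPS*, 2024.

[4] J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.* 18, 1990.

[5] H. A. Le Thi, V. N. Huynh, T. Pham Dinh and H. P. H. Luu. Stochastic difference-of-convex-functions algorithms for nonconvex programming. *SIAM J. Optim.* 32, 2022.

[6] H. A. Le Thi, H. P. H. Luu and T. Pham Dinh. Online stochastic DCA with applications to principal component analysis. arXiv:2108.02300, 2021.

[7] H. A. Le Thi and T. Pham Dinh. DC programming and DCA: thirty years of developments. *Math. Program.* 169, 2018.

[8] A. D. Nguyen, A. Yurtsever, S. Sra and K.-C. Toh. Improved rates for stochastic variance-reduced difference-of-convex algorithms. arXiv:2509.11657.

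[9] A. Nitanda and T. Suzuki. Stochastic difference of convex algorithm and its application to training deep Boltzmann machines. *AISTATS*, 2017.

[10] P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361, 2002.

[11] R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699.

[12] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[13] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

[14] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[15] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

[16] Y. Xu, Q. Qi, Q. Lin, R. Jin and T. Yang. Stochastic optimization for DC functions and non-smooth non-convex regularizers with non-asymptotic convergence. *ICML*, 2019.

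[17] Y. Ye, Y. Cui and J. Wang. An online adaptive sampling algorithm for stochastic difference-of-convex optimization with time-varying distributions. *ICML*, PMLR 267:71959–71978, 2025.
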